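# The Price of Reporting the Most Interesting Patterns Early in Sequential Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential sampling algorithm for the approximate $n$-best hypotheses problem can hand over some of its answers long before it has found the rest. We ask whether one algorithm can deliver each answer about as early as the database allows. It cannot, and we determine the loss. For instance-averaging utilities, tolerance $\varepsilon$ and high confidence, we compare the expected sample size at the $j$-th output with the least that any correct algorithm needs for its $j$-th output on the same database. When the first and last outputs are timed, the best achievable factor is $\Theta(\varepsilon^{-2/3})$ for every $n\ge2$, and we give the whole trade-off between the two. When $q$ outputs are timed, the worst-case factor has order $\varepsilon^{-(2^q-2)/(2^q-1)}$. A simple rule for withholding hypotheses that are already safe to report attains these bounds. A polynomial loss is also unavoidable for the subgroup utility $g(p-p_0)$.

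**Keywords:** Sequential sampling, $n$-best hypotheses, early output, instance optimality.

## 1. Introduction

Sampling lets a discovery algorithm work on a database that is too large to read. Sequential methods decide from the data how much of it they need, and so they finish early on easy problems (Wald, 1947; Maron and Moore, 1994). The GSS algorithm of Scheffer and Wrobel (2002) goes one step further. It looks for $n$ approximately best hypotheses and reports each of them once it appears safe. Accordingly, their experiments record two sample sizes, one for the first output and one for the last.

Can these two sample sizes, and those in between, be minimized together? The known results on related problems suggest so. When each candidate is accepted or rejected on its own merits, a single procedure is asymptotically optimal, or nearly so, for all output times (Kano et al., 2019; Xing and Fellouris, 2023, 2026).

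The guarantee of Scheffer and Wrobel, however, ties the answers together. No omitted hypothesis may be more than $\varepsilon$ better than the *worst* reported one. An early output is therefore a promise about the later ones.

As an example, let $n=2$ and $\varepsilon^2\ll\gamma\ll\varepsilon$. Two noisy hypotheses $k_1,k_2$ have utility $1/2$, and their scores add up to one on every record. A third hypothesis $h$ always scores $1/2-\varepsilon+\gamma$. Neither $k_1$ nor $k_2$ can be reported before about $\varepsilon^{-2}$ records have been seen, and then both can. Yet after only about $1/\gamma$ records it is clear that *one* of them is at most $\varepsilon$ above $h$, so $h$ can be reported. An algorithm that does this must later say *which* one, and that takes about $\gamma^{-2}$ records. For $\gamma=\varepsilon^{4/3}$, either course loses a factor of $\varepsilon^{-2/3}$.

In this paper, we determine the price of such promises. Section 2 defines it. Section 3 presents an algorithm that loses at most a factor $O(\varepsilon^{-\alpha_q})$ on any $q$ prescribed outputs, where

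$$\alpha_q=\frac{2^q-2}{2^q-1}=0,\ \tfrac23,\ \tfrac67,\ \tfrac{14}{15},\ \dots$$

Section 4 shows that each of these exponents is optimal, and treats subgroup discovery. In Section 5, we discuss earlier work and the limits of our results.

## 2. Timing the Outputs of n-Best Hypotheses Problems

Let $H$ contain $K>n$ hypotheses, let $r=K-n$, and let $0<\varepsilon\le1/32$. We identify a record with its vector $x\in[0,1]^H$ of instance utilities. A database is a distribution $P$ of records, and $f_P(h)=E_P[x_h]$. An algorithm, which may be randomized, draws independent records and irrevocably outputs $n$ distinct hypotheses. We write $\tau_j$ for the sample size at its $j$-th output and $G_j$ for the set of its first $j$ outputs.

**Definition 1 (Scheffer and Wrobel, 2002)** *A set $G$ of $n$ hypotheses is* valid *if $f_P(k)\le f_P(h)+\varepsilon$ for all $h\in G$ and $k\notin G$. An algorithm is* $\delta$-correct *if, for every $P$, it terminates almost surely and $G_n$ is valid with probability at least $1-\delta$.*

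**Definition 2 (Price of early output)** *Let $\mathrm{OPT}_j(P)$ be the infimum of $E_P\tau_j$ over all $\delta$-correct algorithms. The* price *of a set $J\subseteq\{1,\dots,n\}$ of* checkpoints *is the infimum, over all $\delta$-correct algorithms, of*

$$\sup_P\ \max_{j\in J}\ \frac{E_P\tau_j}{\mathrm{OPT}_j(P)}.$$

We study the price at high confidence. Except in Theorem 6, we assume

$$\delta\le(\varepsilon/K)^{4n},\qquad\text{and write } L=\log(1/\delta).\tag{1}$$

Call $k$ a *witness* for $h$ if $f(k)\le f(h)+\varepsilon$. A set $S$ lies in some valid set if and only if every member of $S$ has at least $r$ witnesses outside $S$. Indeed, the complement of a valid superset consists of such witnesses. Conversely, omitting the $r$ worst hypotheses outside $S$ then gives a valid set. We say that a database $Q$ *refutes* $S$ if this condition fails for $f_Q$.

We measure distance by the Rényi divergence $D_2(P,Q)=\log E_P[dP/dQ]$, which is at least the Kullback–Leibler divergence. By the Cauchy–Schwarz inequality, an event $\mathcal E$ determined by $m$ records and independent randomness satisfies

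$$P(\mathcal E)^2\le Q(\mathcal E)\,e^{mD_2(P,Q)}.\tag{2}$$

**Definition 3 (Certification time)** *For a database $P$, let*

$$T(S)=1/\inf\{D_2(P,Q):Q\text{ refutes }S\},\qquad T_j=\min_{|S|=j}T(S).$$

Thus $T(\emptyset)=0$, $T$ is monotone under inclusion, and $T(S)=\infty$ if $P$ itself refutes $S$.

**Lemma 4** *For every $\delta$-correct algorithm and every $P$, with probability at least $1/2$ we have $\tau_j>T(G_j)L/4$ for all $j$. In particular, $\mathrm{OPT}_j\ge T_jL/8$.*

**Proof.** Fix a set $S$ of size $j$ and an integer $m\le T(S)L/4$. Some $Q$ with $mD_2(P,Q)\le L/3$ refutes $S$. The event $\{G_j=S,\ \tau_j\le m\}$ has probability at most $\delta$ under $Q$, and hence at most $\delta^{1/3}$ under $P$ by Equation 2. Take the largest such $m$, or let $m\to\infty$ if $T(S)=\infty$. There are at most $K^n$ nonempty sets of size at most $n$, and $K^n\delta^{1/3}\le1/2$. ∎

To estimate $T$, we need a formula for it. For $h\notin A$, put $Z_k=x_h+\varepsilon-x_k$ and $Y_\lambda=\sum_{k\in A}\lambda_kZ_k$, and define

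$$I(h,A)=\max\Big\{E_P[Y_\lambda-Y_\lambda^2]:\ \lambda\ge0,\ \textstyle\sum_k\lambda_k\le\frac16\Big\}.\tag{3}$$

For $1\le|S|\le n$, let $I(S)$ be the minimum of $I(h,A)$ over all $h\in S$ and all $A\subseteq H\setminus S$ of size $n-|S|+1$. Comparing $h$ with a *mixture* of competitors can show that $A$ contains a witness without identifying one.

**Lemma 5** *$I(S)\le1/T(S)\le20\,I(S)$. In particular, $T(S)\ge1/5$.*

**Proof.** We have $|Z_k|\le3/2$, so $|Y_\lambda|\le1/4$ and $I(S)\le1/4$. A database $Q$ refutes $S$ exactly when one of the pairs $(h,A)$ has $E_QZ_k<0$ for all $k\in A$. In that case, the variational inequality for relative entropy gives

$$E_P[Y_\lambda-Y_\lambda^2]\le E_P\log(1+Y_\lambda)\le \mathrm{KL}(P,Q)+\log E_Q[1+Y_\lambda]\le D_2(P,Q).$$

This proves the first inequality.

For the second, take a minimizing pair $(h,A)$, write $I=I(h,A)$, and let $Y$ be optimal in Equation 3. The derivative of the objective towards $\lambda=0$ is nonpositive. Hence $E_PY\ge2E_PY^2$, and so $E_PY^2\le I$. The derivatives towards the other vertices of the feasible set give

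$$E_P[(1-2Y)Z_k]\le6E_P[Y-2Y^2]\le6I\qquad(k\in A).$$

Let $R_h$ be the point mass on the record with $x_h=0$ and all other entries one. On this record, $Z_k\le-1/2$. For $s>12I$, the database $Q$ proportional to $(1-2Y)P+sR_h$ therefore refutes $S$. Since $1/(1-2Y)\le1+2Y+8Y^2$,

$$D_2(P,Q)\le\log(1-2E_PY+s)+\log(1+2E_PY+8I)\le s+8I.$$

Let $s$ decrease to $12I$. ∎

## 3. The Delayed Release Sampling Algorithm

A set that is certified at time $u$ can be completed by time about $u^2$, provided that $u$ is at least of order $1/\varepsilon$. If we accept a loss of a factor $\rho$, releasing the set is thus harmless once we know that the next checkpoint cannot be reached before time $u^2/\rho$. Our algorithm (Table 1) withholds the set until then. If a larger set is certified meanwhile, it replaces the withheld one, which it need not contain. Hypotheses certified well before time $1/\varepsilon$ belong to every valid answer and are output at once.

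Let $\ell=\log(1/\delta)+n\log(K/\varepsilon)$ and $m(t)=\lceil C_0t\ell\rceil$, where $C_0$ is a sufficiently large absolute constant. In *round* $t$, the sample is enlarged to $m(t)$ records. A set $S$ *passes* in that round if $\hat I(S)\ge1/t$, where $\hat I$ is $I$ evaluated on the sample. Let $t_0$ be the largest power of two not exceeding $1/(32\varepsilon)$. Let $t_{\max}$ be the smallest power of two that is at least $400/\varepsilon^2$.

**Table 1: Sequential sampling with delayed release**

---

**Input:** $n,\varepsilon,\delta$, checkpoints $J$, and a factor $\rho\ge1$. The algorithm halts after its $n$-th output.

1. **For** rounds $t=1,2,4,\dots,t_0$, **output** every new $h$ for which $\{h\}$ passes.
2. **Let** $F$ be the set of outputs so far. **Let** $S=F$ and $u=t_0$.
3. **If** $|F|<\max J$, **then for** rounds $t=2t_0,4t_0,\dots,t_{\max}$:
   - (a) **If** a superset of $F$ passes whose size is in $J$ and exceeds $|S|$, **let** $S$ be a largest such set and **let** $u=t$.
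   - (b) **Exit** the loop if $|S|=\max J$, or if $S\ne F$ and $2\rho t>u^2$.
4. **Output** $S\setminus F$.
5. Enlarge the sample to at least $m(u^2)$ records. **Output** the $n-|S|$ remaining hypotheses with the highest mean on the first $m(u^2)$ records.

---

**Theorem 6** *For every $\delta\in(0,1)$, the algorithm is $\delta$-correct and never draws more than $O(\varepsilon^{-4}\ell)$ records. With probability at least $1-\delta$, the following hold with absolute constants.*

1. *If $|J|=q$ and $\rho=\varepsilon^{-\alpha_q}$, then $\tau_j=O(\rho T_j\ell)$ for all $j\in J$.*
2. *If $J=\{i,j\}$ with $i<j$, and $\rho\ge1$ is arbitrary, then*
$$\tau_i=O\Big(\Big(1+\frac1{\varepsilon\sqrt\rho}\Big)T_i\ell\Big),\qquad\tau_j=O(\rho T_j\ell).$$

The proof is given in Appendix A.

**Corollary 7** *We have $\mathrm{OPT}_j=\Theta(T_jL)$ and $\mathrm{OPT}_n=O(L/\varepsilon^2)$. The price of any $q$ checkpoints is $O(\varepsilon^{-\alpha_q})$. All constants are absolute.*

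**Proof.** Equation 1 gives $\ell=O(L)$ and $\delta\le\varepsilon^4$. The exceptional event in Theorem 6 thus adds only $O(L)=O(T_jL)$ to $E_P\tau_j$. Combine this with Lemma 4, using $J=\{j\}$ and $\rho=1$ for the first claim. The bound $T_n\le10/\varepsilon^2$ is Lemma 12(a). ∎

## 4. Instantiations and Negative Results

Our hard databases for instance-averaging utilities are built from an affine map $z:\mathbb R^d\to\mathbb R^H$. The records are $\frac12+z(\beta\sigma)$, with $\sigma$ uniform on $\{-1,1\}^d$ and $\beta>0$ chosen so that they lie in $[0,1]^H$. We call $\xi\in\mathbb R^d$ a *scenario*, and count witnesses in it using the utilities $z(\xi)$.

**Lemma 8** *For such a database, the following hold.*

*(a) If a scenario with $\|\xi\|_\infty\le\beta/2$ refutes $S$, then $T(S)\ge\beta^2/(2\|\xi\|_2^2)$.*

*(b) Let $0<\gamma\le\varepsilon$. Suppose that in every scenario, each $h\in S$ has $r$ hypotheses $k\notin S$ with $z_k\le z_h+\varepsilon-\gamma/2$. Then $T(S)\le2/\gamma$.*

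**Proof.** (a) Draw the signs independently with means $v_i=\xi_i/\beta$. The utilities become $\frac12+z(\xi)$, and $D_2\le-\sum_i\log(1-v_i^2)\le2\sum_iv_i^2$.

(b) Let $D_2(P,Q)\le\gamma/2$. By Equation 2, $Q$ puts mass $s\le\gamma/2$ outside the support of $P$. Its conditional mean on that support is $\frac12+z(\xi)$ for some $\xi$. The $r$ hypotheses provided by this scenario satisfy $f_Q(k)-f_Q(h)\le(1-s)(\varepsilon-\gamma/2)+s\le\varepsilon$. So $Q$ does not refute $S$. ∎

### 4.1 Instance-Averaging Functions: First and Last Output

**Theorem 9** *Let $n\ge2$ and $K=n+1$. If a $\delta$-correct algorithm has $E_P\tau_1\le\rho_1\mathrm{OPT}_1$ and $E_P\tau_n\le\rho_n\mathrm{OPT}_n$ on every database, then*

$$\rho_1\sqrt{\rho_n}\ge c/\varepsilon\tag{4}$$

*for an absolute constant $c>0$. This is tight up to constants for every $1\le\rho_n\le\varepsilon^{-2}$. The price of $\{1,n\}$ is $\Theta(\varepsilon^{-2/3})$.*

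**Proof.** Let $H=\{h,k_1,\dots,k_n\}$, $\beta=1/2$ and $0<\gamma\le\varepsilon$. Put

$$z_h=\gamma-\varepsilon,\qquad z_{k_1}=-\xi_2,\qquad z_{k_i}=\xi_i\quad(2\le i\le n).$$

Here $r=1$, and Lemma 8 gives three bounds.

- One of $z_{k_1},z_{k_2}$ is always nonpositive, so $T(\{h\})\le2/\gamma$.
- Moving one variable so that $z_{k_i}=-3\varepsilon$ refutes $\{k_i\}$, so $T(\{k_i\})=\Omega(\varepsilon^{-2})$.
- An $n$-set $G$ containing $h$ omits one $k_i$. Moving one variable so that $z_{k_i}=2\gamma$ refutes it, so $T(G)=\Omega(\gamma^{-2})$.

Split the event of Lemma 4 according to whether the first output is $h$. One part has probability at least $1/4$. Therefore

$$E_P\tau_n=\Omega(L/\gamma^2)\qquad\text{or}\qquad E_P\tau_1=\Omega(L/\varepsilon^2).\tag{5}$$

Choose $\gamma=c_1\varepsilon/\sqrt{\rho_n}$ with $c_1$ small. Since $E_P\tau_n=O(\rho_nL/\varepsilon^2)$, the first alternative is excluded. As $\mathrm{OPT}_1=O(L/\gamma)$, we obtain $\rho_1=\Omega(\gamma/\varepsilon^2)$, which is Equation 4.

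Tightness follows from Theorem 6(2), as in Corollary 7. Taking $\rho_1=\rho_n$ gives the price. ∎

The proof also covers any correct algorithm that always finishes within $O(L/\varepsilon^2)$ records, which is the order of the worst-case bound of GSS. On some database, its first output is late by a factor $\Omega(1/\varepsilon)$.

### 4.2 The Subgroup Utility g(p − p₀)

Now a record consists of a class $y\in\{0,1\}$ and membership indicators $1_k$ for the subgroups. The default probability $p_0=1/2$ is known, and $f(k)=g(p-p_0)=E[1_k(y-\frac12)]$. Correctness and $\mathrm{OPT}_j$ refer to all databases with this default probability.

**Theorem 10** *In this setting, with $n\ge2$ and $K=n+1$, the factors of Theorem 9 satisfy $\rho_1\rho_n\ge c/\varepsilon$. The price of $\{1,n\}$ is $\Omega(\varepsilon^{-1/2})$.*

**Proof.** Let $y$ be uniform, and draw $\sigma\in\{-1,1\}^n$ independently of it as follows. With probability $4(\varepsilon-\gamma)$, the record is *special* and all signs are positive. Otherwise $\sigma_2,\dots,\sigma_n$ are independent and uniform, and $\sigma_1=-\sigma_2$. The record belongs to $k_i$ exactly when $\sigma_i=2y-1$. No record belongs to $h$.

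Then $f(k_i)=E\sigma_i/4=\varepsilon-\gamma$ and $f(h)=0$. Up to a common shift, these are the utilities of Theorem 9. Giving one sign mean $v$ on the ordinary records, where $|v|\le1/2$, preserves $p_0$ and costs $D_2\le2v^2$. It moves the corresponding utility by at least $7|v|/32$. Both refutations used in Theorem 9 are thus available, and the proof of Lemma 4 yields Equation 5.

To bound $\mathrm{OPT}_j$, run Table 1 on the scores

$$x_h=\tfrac12+1_h(y-\tfrac12),\qquad x_{k_i}=\tfrac12+(1_{k_i}-\tfrac12)(y-\tfrac12).$$

Their means are $\frac12+f$ whenever $p_0=1/2$. So this algorithm is correct, and $\mathrm{OPT}_n=O(L/\varepsilon^2)$.

On our database, $x_{k_i}=\frac12+\sigma_i/4$. Put weight $\gamma/(12\varepsilon)$ on each of $k_1,k_2$ in Equation 3. Then

$$Y=\frac{\gamma}{6\varepsilon}\Big(\varepsilon-\frac14 1_{\rm special}\Big),\qquad E[Y-Y^2]\ge\frac{\gamma^2}{6\varepsilon}-\frac{\gamma^2}{36\varepsilon}.$$

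Hence $\mathrm{OPT}_1=O(\varepsilon L/\gamma^2)$. With $\gamma=c_1\varepsilon/\sqrt{\rho_n}$ as before, $\rho_1=\Omega(\gamma^2/\varepsilon^3)=\Omega(1/(\varepsilon\rho_n))$. ∎

### 4.3 Any Number of Checkpoints

We return to instance-averaging utilities. With more checkpoints, a database can offer several shortcuts, each of which leads to a long wait at the following checkpoint.

**Theorem 11** *For every $q\ge2$ there are $n$, $K$, a set $J$ of $q$ checkpoints and $c_q>0$ with the following property. For all sufficiently small $\varepsilon$, there is one database $P$ on which every $\delta$-correct algorithm has*

$$\max_{j\in J}\frac{E_P\tau_j}{\mathrm{OPT}_j(P)}\ge c_q\,\varepsilon^{-\alpha_q}.$$

The proof is given in Appendix B. With Corollary 7, it shows that the worst-case price of $q$ checkpoints has order exactly $\varepsilon^{-\alpha_q}$. If all outputs are timed, the price is $O(1/\varepsilon)$, and no smaller exponent holds for all $n$.

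## 5. Discussion and Related Results

The problem and the practice of timing the first and last output come from Scheffer and Wrobel (2002). Our proofs do not rely on their analysis of GSS. Later bounds for sampling subgroups (Riondato and Vandin, 2020) and for top-$k$ arm selection (Chen et al., 2017) concern the total sample size.

The closest results on several output times are those of Kano et al. (2019) and Xing and Fellouris (2023, 2026). In their problems, whether an output is right does not depend on the other outputs. This is also true of the guarantee of Kalyanakrishnan et al. (2012), which asks that each output be within $\varepsilon$ of the $n$-th best. That guarantee allows a far better hypothesis to be omitted. Our results show that forbidding such omissions rules out simultaneous optimality. This happens even though every record scores every hypothesis, so that there is no sampling effort to allocate.

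Several of our tools are adapted from earlier work. Degenne and Koolen (2019) showed that a single stopping time is governed by the correct answer that is easiest to certify, and $T_j$ is a version of their characteristic time. Our question is whether the easiest answers of different sizes can be nested. Lemma 5 is a quadratic, multivariate form of the duality of Honda and Takemura (2010), which is closely related to testing by betting (Waudby-Smith and Ramdas, 2024). Exponents with denominator $2^q-1$ also arise in batched bandits (Perchet et al., 2016), where they result from limited adaptivity.

Our results have limits. The price is determined under Equation 1. The algorithm saves records, but its computation is exponential in $n$. The construction for Theorem 11 needs a large $n$ and particular checkpoints, so it does not settle the price of every individual $J$. For $g(p-p_0)$, we do not know whether $1/2$ is the right exponent.

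## Appendix A. Proof of Theorem 6

**Lemma 12**

*(a) A set of $n$ truly best hypotheses has $T\le10/\varepsilon^2$.*

*(b) If $T(S)<\infty$, every $h\in S$ has $r$ hypotheses $k\notin S$ with $f_P(k)\le f_P(h)+\varepsilon-1/(4T(S))$.*

*(c) If $T(\{h\})\le t\le1/(16\varepsilon)$ for all $h\in F$, then $T(F\cup S)\le\max\{T(S),2t\}$ for every $S$.*

**Proof.** (a) Here $A=\{k\}$ and $E_PZ_k\ge\varepsilon$. The weight $\varepsilon/6$ gives $I\ge\varepsilon^2/6-\varepsilon^2/16\ge\varepsilon^2/10$.

(b) Otherwise, some $A\subseteq H\setminus S$ of size $n-|S|+1$ has $E_PZ_k<1/(4T(S))$ for all $k\in A$. Then $I(S)\le1/(24T(S))$, contradicting Lemma 5.

(c) Let $D_2(P,Q)<1/\max\{T(S),2t\}$. Some $G\supseteq S$ is valid under $Q$. For $h\in F$, put $Q'=(1-4\varepsilon)Q+4\varepsilon R_h$. Then

$$D_2(P,Q')\le D_2(P,Q)-\log(1-4\varepsilon)<\frac1{2t}+8\varepsilon\le\frac1t.$$

So $h$ has $r$ witnesses $k\ne h$ under $Q'$, and each satisfies $f_Q(k)\le f_Q(h)-3\varepsilon$. If $G$ omitted $h$, it would contain one of them and would not be valid. Hence $F\subseteq G$, and $Q$ does not refute $F\cup S$. ∎

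**Lemma 13** *With probability at least $1-\delta$, the following hold for all powers of two $t\le t_{\max}$.*

*(a) Every set that passes in round $t$ has $T\le2t$, and every nonempty set with $T\le t/40$ passes.*

*(b) All means on the first $m(t^2)$ records are within $1/(128t)$ of the true utilities.*

**Proof.** Part (b) follows from Hoeffding's inequality and the union bound.

For (a), fix $(h,A)$ with $|A|\le n$ and a feasible $\lambda$. Write $I=I(h,A)$, $W=Y_\lambda-Y_\lambda^2$ and $\mu=EW\le I$. Feasibility of $\lambda/2$ gives $EY_\lambda^2\le4I-2\mu$. Hence $\operatorname{Var}W\le2EY_\lambda^2\le4(2I-\mu)$. By Bernstein's inequality, with probability at least $1-2e^{-s}$ the mean of $m$ observations satisfies

$$|\hat W-\mu|\le\sqrt{8(2I-\mu)s/m}+s/m\le(2I-\mu)/4+9s/m.\tag{6}$$

As a function of $\lambda$, $W$ is $3$-Lipschitz in the $1$-norm. The feasible set has a net of radius $1/(24t_{\max})$ with at most $(9t_{\max})^n$ points. Apply Equation 6 to this net and to an optimal $\lambda$, for all rounds and all of the at most $K^{n+1}$ pairs $(h,A)$. The union bound requires only $s=O(\ell)$. For large $C_0$, we obtain

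$$|\hat I(h,A)-I(h,A)|\le I(h,A)/4+1/(4t).$$

Passing therefore implies $I(S)\ge3/(5t)$, and $I(S)\ge2/t$ implies passing. Now apply Lemma 5. ∎

The algorithm always makes $n$ outputs within $m(t_{\max}^2)=O(\varepsilon^{-4}\ell)$ records. From now on, assume the event of Lemma 13.

**Correctness.** Each $h\in F$ has $T(\{h\})\le2t_0\le1/(16\varepsilon)$, so $T(F)\le4t_0$ by Lemma 12(c). Thus $T(S)\le4u$ in step 4.

In step 5, differences of utilities are estimated to within $1/(64u)\le\varepsilon$. So no omitted $k$ is more than $\varepsilon$ better than a hypothesis output in that step.

For $h\in S$, Lemma 12(b) supplies $r$ hypotheses outside $S$ with utility at most $f_P(h)+\varepsilon-1/(16u)$. An omitted $k$ is among the $r$ empirically worst outside $S$. Its estimate is therefore no higher than that of one of these hypotheses, and $f_P(k)\le f_P(h)+\varepsilon$. The answer is valid.

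**Outputs of step 1.** In any round $t\ge40T_j$, at least $j$ singletons pass. So if $j\le|F|$, the $j$-th output occurs by round $80T_j$. If $j>|F|$, then $T_j>t_0/40$.

**Later outputs.** Let $j>|F|$ be a checkpoint. Take the union of $F$ and a $j$-set attaining $T_j$, and pass to a $j$-subset containing $F$. By Lemma 12(c), this subset has $T\le\max\{T_j,4t_0\}\le160T_j$. Consequently,

$$\text{some $j$-set containing $F$ passes in every round }t\ge6400\,T_j.\tag{7}$$

By Lemma 12(a), it also passes in round $t_{\max}$. The loop therefore ends through step 3(b), in some round $t^*$. Let $u_1<\dots<u_e$ be the values assigned to $u$ in step 3(a). Equation 7 gives $u_1=O(T_j)$.

If $j>|S|$ in step 4, then $t^*<6400T_j$ and $u^2<2\rho t^*$. Hence $\tau_j=O(\rho T_j\ell)$. If $j=|S|=\max J$, the loop ends as soon as a $j$-set containing $F$ passes, and $\tau_j=O(T_j\ell)$. For the other checkpoints, $\tau_j=m(t^*)$, and it remains to bound $t^*/u_1$.

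Once $S\ne F$, the loop proceeds from round $t$ to round $2t$ only if

$$2t\le u^2/\rho.\tag{8}$$

In part 2 of the theorem, this gives either $t^*=u_1$ or $t^*\le\min\{u_1^2/\rho,t_{\max}\}\le u_1\sqrt{t_{\max}/\rho}$, as required.

In part 1, $u_1\le\rho$ implies $t^*=u_1$, and $u_1\ge\varepsilon^{-2}/\rho$ implies $t^*\le t_{\max}\le800\rho u_1$. Suppose that $\rho<u_1<\varepsilon^{-2}/\rho$. Equation 8 gives $u_{i+1}/\rho\le(u_i/\rho)^2$. Either $t^*=u_e$ with $e\le q$, or $t^*/\rho\le(u_e/\rho)^2$ with $e\le q-1$. In both cases,

$$\frac{t^*}{u_1}\le\Big(\frac{u_1}{\rho}\Big)^{2^{q-1}-1}\le(\varepsilon\rho)^{-(2^q-2)}=\varepsilon^{-\alpha_q}=\rho.$$

This proves Theorem 6. ∎

## Appendix B. Proof of Theorem 11

In this appendix, constants may depend on $q$, and $\varepsilon$ is sufficiently small in terms of $q$. The database has $q-1$ levels. Level $j$ offers a set that reaches the $j$-th checkpoint quickly. We show that reaching the first checkpoint early commits an algorithm to one of the levels, and that commitment to level $j$ delays checkpoint $j+1$.

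**Parameters.** For $1\le j\le q$, let $\gamma_j=\varepsilon^{\alpha_q+2^j/(2^q-1)}$. Then $\gamma_1/\varepsilon$ and $\gamma_{j+1}/\gamma_j$ tend to zero with $\varepsilon$, and

$$\gamma_q=\varepsilon^2,\qquad\gamma_1/\varepsilon^2=\gamma_{j+1}/\gamma_j^2=\varepsilon^{-\alpha_q}.\tag{9}$$

Choose positive even integers $m_0<\dots<m_{q-1}=M$ such that

$$m_j^2\ge1000\,q^2M\,m_{j-1}\qquad(1\le j<q).\tag{10}$$

To do so, choose rational ratios $m_j/M$ from the top down and clear denominators. Note that $m_j\ge1000m_{j-1}$ and $m_1+\dots+m_j\le2m_j$. Put $r=4M$, $w_0=0$ and $w_j=m_j-32m_{j-1}$. The $w_j$ are increasing.

**Hypotheses.** We define the map $z$ of Lemma 8.

There are $M$ *anchors*, each with $z=0$.

There are $r$ *decoys*, divided into groups. Each level $1\le j<q$ has two groups of size $m_j/2$, and the remaining decoys form a spare group. Group $a$ has a variable $\xi_a$. Its members have $z=\xi_a-\varepsilon-\gamma_j$ if it has level $j$, and $z=\xi_a-\varepsilon$ if it is spare.

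All other hypotheses come in *pairs*. A pair $\pi$ has its own variable $\xi_\pi$, a *center* $y_\pi$ and a *rank*. Its members $\pi^\pm$ have $z=y_\pi\pm\xi_\pi$, so one of them is always at or below the center. There are three kinds of pairs.

- *Guards* have rank $q$. For each group $a$ of level $j$, there are $r$ guards with center $2\xi_a$. For each other group $b$, including the spare one, there are $r$ further guards of $a$ with center $2\xi_a-16(\gamma_j/\varepsilon)\xi_b$.
- There are $r$ *escorts*. For each $j<q$, $w_j-w_{j-1}$ of them are *raised*, with rank $j$ and center $32\gamma_j$. Another $m_j$ are *keys*, with rank $j$ and center $0$. This uses at most $3M$ escorts. The rest have rank $q$ and center $0$.
- There are $m_j$ *locks* of rank $j$ for each $j<q$. Their centers are defined below.

The number $N$ of pairs satisfies $28M\le N\le16q^2M$. Let $\eta_j=(200N)^{-j}$.

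For $j=q-1,\dots,1$, split the pairs of rank greater than $j$ as evenly as possible into $m_j/2$ classes. Each class yields two *blocks*, consisting of its plus members and of its minus members. A block has at most $\min\{N,3N/m_j\}$ elements. Assign to each lock of rank $j$ its own block $B$ and its own key $\kappa$ of rank $j$, and give it the center

$$y=-\eta_j\Big(z_{\kappa^+}+\frac1{|B|}\sum_{k\in B}z_k\Big)-12\gamma_j.\tag{11}$$

The map $z$ is affine with bounded coefficients, and $z(0)=O(\varepsilon)$. So $\beta$ can be taken to be a constant. We have $K=M+r+2N$ and $n=M+2N$. The checkpoints are

$$s_j=M+32m_{j-1}\quad(1\le j<q),\qquad s_q=n\ge M+32m_{q-1}.$$

**Lemma 14** *$T_{s_j}=O(1/\gamma_j)$ for $1\le j\le q$.*

**Proof.** For $j=q$, use Lemma 12(a). For $j<q$, let $S$ consist of the $m_j$ decoys of level $j$ and $M-w_j$ anchors, so that $|S|=s_j$. We verify Lemma 8(b) with $\gamma=\gamma_j$.

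For an anchor, the $r$ escorts suffice. For a decoy of $S$ in group $a$, we need $r$ hypotheses outside $S$ with $z\le\xi_a-\frac32\gamma_j$.

*Case 1: $\xi_a\ge2\gamma_j$.* Use the $w_j$ anchors outside $S$ and the $r-w_j$ escorts whose centers are at most $32\gamma_{j+1}\le\gamma_j/2$.

*Case 2: $\xi_a\le-2\gamma_j$.* Use the $r$ guards with center $2\xi_a$.

In the remaining cases $|\xi_a|<2\gamma_j$, so $z\le-4\gamma_j$ is sufficient.

*Case 3: some group $b$ has $\xi_b\ge\varepsilon/2$.* The $r$ corresponding guards of $a$ have centers at most $4\gamma_j-8\gamma_j$.

*Case 4: there is no such group.* The $r-m_j$ decoys outside $S$ have $z\le-\varepsilon/2$. For each lock of rank $j$, Equation 11 says that a positive combination of its center, its $z_{\kappa^+}$ and the values in its block equals $-12\gamma_j$. The total weight is at most $3$. So the lock, its key or its block contains a hypothesis with $z\le-4\gamma_j$. These $m_j$ hypotheses are distinct. ∎

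**Lemma 15** *If $|S|=s_1$, then either $T(S)=\Omega(\varepsilon^{-2})$, or $S$ contains at least $m_j-68m_{j-1}$ decoys of some level $j$.*

**Proof.** Suppose that $S$ contains a member of a pair. Put that member $4\varepsilon$ below its center and set all other variables to zero. By downward induction on the rank, all centers have absolute value below $\varepsilon/2$. Every other hypothesis has $z\ge-2\varepsilon$, so this scenario refutes $S$.

Suppose that $S$ contains a spare decoy. Set its variable to $-4\varepsilon$ and all others to zero. Its only witnesses are then the spare decoys, of which there are fewer than $r$. In both cases, Lemma 8(a) gives $T(S)=\Omega(\varepsilon^{-2})$.

Otherwise, $S$ consists of anchors and of decoys that have a level. It contains a decoy because $s_1>M$. Let $j$ be the highest level present, and let $a$ be a group of that level which meets $S$. Put $\Lambda_i=2^{q-i+2}\varepsilon$, and consider the following scenario of size $O(\varepsilon)$.

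- Set $\xi_a=32\gamma_j$, and $\xi_b=2\varepsilon$ for all other groups.
- Set $\xi_\pi=-\Lambda_i$ for keys of rank $i$.
- Set $\xi_\pi=0$ for guards, locks and the $w_j$ raised escorts of rank at most $j$.
- Set $\xi_\pi=-\varepsilon$ for the remaining escorts.

The witnesses for a decoy in $a$ are the hypotheses with $z\le31\gamma_j$. Decoys of other groups have $z\ge\varepsilon-\gamma_1$. The guards of $a$, and the raised escorts of rank at most $j$, have $z\ge32\gamma_j$. All other guards have $z\in[4\varepsilon-32\gamma_1,4\varepsilon]$.

By downward induction, members of pairs of rank at least $i$ have $|z|\le\Lambda_i$. Indeed, a lock of rank $i$ has a block average of absolute value at most $\Lambda_i/2$, so its center lies between $\eta_i\Lambda_i/2-12\gamma_i$ and $\Lambda_i$. For small $\varepsilon$, this center exceeds $31\gamma_j$.

The witnesses are therefore exactly group $a$, the anchors, and one member of each of $r-w_j$ escorts. Let $o_a$, $o_{a'}$ and $w$ count the hypotheses outside $S$ in group $a$, in the other group $a'$ of level $j$, and among the anchors. Unless $S$ is refuted, $o_a+w\ge w_j$.

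Since $|S|>M$, the number of decoys in $S$ exceeds $w$. Hence $w\le m_j-o_a-o_{a'}+2m_{j-1}$. Together, the two inequalities give

$$o_{a'}\le34m_{j-1}<m_j/2.$$

So $a'$ also meets $S$. Its scenario either refutes $S$ or gives $o_a\le34m_{j-1}$. If either scenario refutes $S$, apply Lemma 8(a). Otherwise, $S$ misses at most $68m_{j-1}$ decoys of level $j$. ∎

**Lemma 16** *If $|G|=s_{j+1}$ and $G$ contains at least $m_j-68m_{j-1}$ decoys of level $j$, then $T(G)=\Omega(\gamma_j^{-2})$.*

**Proof.** Keep all group variables at zero. The witnesses for a decoy of level $j$ are then the hypotheses with $z\le-\gamma_j$. These include all $r$ decoys and no anchor. Let $d$ be the total number of decoys in $G$.

At $\xi=0$, the only other witnesses belong to locks of rank at most $j$, which have at most $4m_j$ members. If $d>4m_j$, then $P$ itself refutes $G$. So assume $d\le4m_j$.

Then $G$ contains at least $28m_j$ members of pairs. At most $5m_j$ pairs have rank at most $j$. Hence $G$ contains at least $9m_j$ members of higher rank that have the same sign. By Equation 10, they meet at least $3m_j^2/N\ge73m_{j-1}$ of the blocks assigned to locks of rank $j$. Choose $73m_{j-1}$ of these blocks, and one member of $G$ in each.

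Let $\omega=13N\gamma_j/\eta_j=O(\gamma_j)$. Put each chosen member $\omega$ below its center. Set $\xi_\pi=2\omega$ for each lock of rank $j$ whose block was not chosen. Set all other variables to zero. We count the witnesses outside $G$ among the pairs.

*Rank greater than $j$.* By downward induction, all centers have absolute value at most $\gamma_j/2$, and all members have $|z|\le2\omega$. For locks, this follows from Equation 11 and

$$4\eta_{j+1}\omega+12\gamma_{j+1}=0.26\,\gamma_j+12\gamma_{j+1}\le\gamma_j/2.$$

Only the chosen members are witnesses, and they lie in $G$.

*Escorts of rank at most $j$.* These have $z\ge0$ and supply no witness.

*Locks of rank $j$.* The partners of the chosen members have the opposite sign, so none of them lies in a chosen block. A chosen block thus has average at most $\gamma_j/2-\omega/N$. Its lock has center at least $13\gamma_j-\eta_j\gamma_j/2-12\gamma_j>0$ and supplies no witness. Each of the other $m_j-73m_{j-1}$ locks has $|y_\pi|\le\omega$ and supplies at most one.

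*Locks of lower rank.* These have at most $4m_{j-1}$ members.

Including the decoys, the number of witnesses outside $G$ is at most

$$(r-d)+(m_j-73m_{j-1})+4m_{j-1}\le r-m_{j-1}<r.$$

The scenario refutes $G$ and has size $O(\gamma_j)$. Apply Lemma 8(a). ∎

By Lemmas 15 and 16 and Equation 9, every sequence of outputs has an index $i\le q$ with $T(G_{s_i})=\Omega(\varepsilon^{-\alpha_q}/\gamma_i)$. For some fixed $i$, this occurs together with the event of Lemma 4 with probability at least $1/(2q)$. Hence $E_P\tau_{s_i}=\Omega(\varepsilon^{-\alpha_q}L/\gamma_i)$. Lemma 14 and Corollary 7 give $\mathrm{OPT}_{s_i}=O(L/\gamma_i)$. This proves Theorem 11. ∎
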